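# When One Label-Subset Query Can Replace a Label: A Geometric Characterization for Metric Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A yes/no question about a label is often cheaper than the label itself. Answers to uniformly random subset questions are known to give an unbiased risk estimator for any loss, but this does not tell us when the answers are as useful as labels. We settle this question for truncated metric losses on a finite label space $(\mathcal Y,d)$, with noiseless responses, in the worst case over finite classes $\mathcal F$. The benchmark is the guarantee $\mathbb E R(\hat f)\le C\min_{\mathcal F}R+B\ln|\mathcal F|/n$, which exact labels give with $C=B=2$. For each fixed, sufficiently large $B$, we determine the best $C$ valid for all truncation radii, up to factors independent of the label space. For non-adaptive queries, it is the squared threshold distortion of $\sqrt d$ into Hilbert space. It is attained by minimizing a bounded, non-negative empirical risk. For adaptive queries, it is the squared quadratic average distortion of $\sqrt d$. For labels in a $D$-dimensional normed space, the worst-case factor is therefore of order $\sqrt D$ without adaptivity and $\log D$ with it.

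**Index Terms.** Label-subset membership queries, non-negative risk estimators, adaptive query design, metric embeddings, minimax lower bounds.

## I. Introduction

Exact annotation is most expensive when the label space is large. Large label spaces usually have structure: a label may be a grade, a node of a taxonomy, a set of tags, a ranking, or a string. The loss is then a distance between labels. Weakly supervised learning tries to minimize such a loss using cheaper observations.

Su, Li, Hua, and Yang [1] study one such observation. For each example $(x,y)$, a subset $L$ of $m$ labels is drawn uniformly, and the annotator reports only $s=\mathbf 1\{y\in L\}$. They express the supervised risk, for an arbitrary loss, as a weighted difference of two observable expectations. The resulting estimator can be negative, so they also analyze corrections. They leave non-uniform and adaptive queries open.

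Behind these issues lies a more basic question: for which losses can one well-chosen question do the work of a label? With exact labels and a loss in $[0,1]$, empirical risk minimization (ERM) over a finite class $\mathcal F$ satisfies

$$\mathbb E R(\hat f)\le C R^*+B\,\frac{\ln|\mathcal F|}{n},\qquad R^*=\min_{f\in\mathcal F}R(f),\tag{1}$$

with $C=B=2$. Here $B$ measures the cost in examples, and $C$ measures how much the unavoidable error is amplified. We ask how small $C$ can be with one question per example when $B$ remains a constant.

For truncated metric losses, the answer is given by two standard invariants of metric geometry. The first, $\Gamma_{\rm thr}$, measures how well a map into Hilbert space can separate all distant pairs of labels at once. The second, $\Gamma_{\rm avg}$, measures how well it can separate a typical pair from a known distribution. For fixed, sufficiently large $B$, in the worst case over finite classes and truncation radii, we prove

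$$C_{\text{non-adaptive}}\asymp\Gamma_{\rm thr},\qquad C_{\text{adaptive}}\asymp\Gamma_{\rm avg}.$$

Both relations hold for every finite metric label space.

The contributions are the following.

- We construct a random query mechanism and a bounded, non-negative estimator that recovers the risk within a factor $O(\Gamma_{\rm thr})$. Minimizing it gives (1) with $C=O(\Gamma_{\rm thr})$ and $B=O(1)$.
- We construct an adaptive learner with $C=O(\Gamma_{\rm avg})$ and $B=O(1)$.
- We prove matching lower bounds for all learners, including randomized and improper ones. They persist with any constant number of questions per example.
- We apply the characterization to concrete label spaces. For $k$ ordinal labels and constant $C$, uniform queries force $B=\Omega(k)$, whereas suitable random queries give $B=O(1)$. For labels in $\ell_p^D$ with fixed $2<p<\infty$, guarantees independent of $D$ require adaptivity.

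Section II discusses earlier work. Section III treats random queries, and Section IV treats adaptive queries and lower bounds. Section V gives the applications. Proofs are collected in the appendices.

## II. Related Work

### A. Risk rewriting and negative empirical risk

A positive response is a partial label [2], and a negative response is a set of complementary labels [3]. Unbiased estimators built from weak observations often contain negative terms, which motivates corrections [1], [3], [4]. We instead allow a multiplicative bias and require the estimator to be bounded and non-negative.

### B. Query-based and information-constrained supervision

Cabannes et al. [5] obtain stochastic gradients from one subset question per example and prove minimax rates for median regression. Hutton, Melrod, and Shao [6] bound the sample complexity of a given class under a given query family, extending results for bandit feedback [7]. They treat the realizable case and the zero-one loss.

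In local differential privacy, factorization norms govern non-interactive estimation [8], and interaction can help substantially [9]. Chen and Rakhlin [10] give general bounds for private and query-based learning through decision-estimation coefficients.

### C. Metric embeddings

Threshold embeddings were studied by Ding, Lee, and Peres [11], and average distortion by Rabinovich [12] and Naor [13]. Their closest algorithmic uses concern distance computation. Sketches are related to Poincaré inequalities and threshold maps in [14], [15]. Data-dependent hashing is derived from nonlinear spectral gaps and average embeddings in [16], [17].

We borrow several techniques: duality between embeddings and Poincaré inequalities [13], [18], Gaussian rounding with a margin [19], exponential weights [20], and posterior-entropy accounting [21]. Lemma 2 is akin to the passage to weak average distortion in [17]. The geometric estimates in Proposition 2 use known results and methods.

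### D. Position of the present work

To our knowledge, earlier work does not determine which metric losses can be learned from membership responses at the supervised sample size. Our contribution is this characterization for both kinds of learner. In particular, we show that every obstruction to embedding yields a hard learning problem.

## III. Geometry-Matched Queries and Non-Negative Risk Recovery

### A. Problem Setting

Let $(\mathcal Y,d)$ be a metric space with $2\le k<\infty$ points. For a radius $r>0$, define

$$\ell(a,y)=\min\{d(a,y)/r,\,1\},\qquad R(f)=\mathbb E\,\ell(f(x),y).$$

The loss $\ell$ is itself a metric. Taking $r$ to be the diameter gives the normalized, untruncated distance.

The learner knows $r$, $n$, and a finite class $\mathcal F$ of maps $\mathcal X\to\mathcal Y$. Examples $(x_t,y_t)$ arrive i.i.d. from an arbitrary unknown distribution. In round $t$, the learner sees $x_t$, chooses $L_t\subseteq\mathcal Y$, and receives $s_t=\mathbf 1\{y_t\in L_t\}$. After $n$ rounds it outputs a predictor $\hat f$, which need not belong to $\mathcal F$. Randomization is allowed.

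We consider three kinds of querying, each a special case of the preceding one.

- An *adaptive* learner may use everything it has seen to choose $L_t$.
- A *non-adaptive* learner may use the instances, but not the responses.
- A *random mechanism* draws the sets $L_t$ i.i.d., independently of the data.

**Definition 1 (Achievable guarantee).** A pair $C,B\ge1$ is *achievable* if, for every $r$, $\mathcal X$, finite $\mathcal F$, and $n$, some learner satisfies (1) for all distributions. Let $C_{\rm ad}(B)$ and $C_{\rm na}(B)$ be the infima of the achievable $C$ for adaptive and non-adaptive learners.

For a map $\psi$ from $\mathcal Y$ into Hilbert space, write $\Delta_\psi(a,y)=\|\psi(a)-\psi(y)\|^2$. Call $\psi$ *admissible* if $\Delta_\psi\le d$ on all pairs.

**Definition 2 (Two distortions).** The number $\Gamma_{\rm thr}$ is the least $\Gamma$ such that, for every $\rho>0$, some admissible $\psi$ satisfies

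$$d(a,y)\ge\rho\ \Longrightarrow\ \Delta_\psi(a,y)\ge\rho/\Gamma.$$

The number $\Gamma_{\rm avg}$ is the least $\Gamma$ such that, for every distribution $\nu$ on $\mathcal Y$, some admissible $\psi$ satisfies

$$\mathbb E\,\Delta_\psi(A,A')\ge\mathbb E\,d(A,A')/\Gamma,\qquad A,A'\overset{\rm iid}{\sim}\nu.$$

Both numbers are finite and at least 1. They are the squares of the threshold distortion and the quadratic average distortion of $(\mathcal Y,\sqrt d)$.

The matrices $\Delta_\psi$ form a closed convex cone, and the admissible ones form a compact convex set.

### B. Data Generation Process

A prediction near the boundary of a queried set can contradict the response even when it is almost correct. We therefore attach to each query the set of predictions that the response may count against.

**Definition 3 (Flagged query).** A *flagged query* is a random pair $(L,V)$ of subsets of $\mathcal Y$. Only $L$ is shown to the annotator. The penalty of a prediction $a$, and its mean under the true label $y$, are

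$$\phi(a;L,V,s)=\mathbf 1\big\{a\in V,\ s\ne\mathbf 1\{a\in L\}\big\},$$

$$\bar\phi(a,y)=\Pr(a\in V,\ L\text{ contains exactly one of }a,y).$$

For $a=y$ the latter event is understood to be empty.

Given $\psi$ and $\tau>0$, draw a centered Gaussian vector $(g_y)_{y\in\mathcal Y}$ with covariance $\exp(-\Delta_\psi(a,y)/\tau)$. This is a Gaussian kernel matrix, hence positive semidefinite. Set

$$L=\{y:g_y>0\},\qquad V=\{a:|g_a|\ge1\}.\tag{2}$$

**Lemma 1.** *If $\psi$ is admissible, the flagged query (2) satisfies*

$$\tfrac1{24}\mathbf 1\{\Delta_\psi(a,y)\ge\tau\}\le\bar\phi(a,y)\le\min\{1,\ (4d(a,y)/\tau)^2\}.$$

Our random mechanism first draws $j\ge1$ with probability $2^{-j}$. It then applies (2) to a threshold map from Definition 2 at scale $\rho=2^{-j}r$, with $\tau=\rho/\Gamma_{\rm thr}$.

### C. Risk Rewriting and Empirical Objective

For independent draws from this mechanism, define

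$$\widehat R(f)=\frac{24}{n}\sum_{t=1}^n\phi(f(x_t);L_t,V_t,s_t).\tag{3}$$

**Theorem 1 (Non-negative risk rewriting).** *For every radius, data distribution, and predictor $f$,*

$$R(f)\le\mathbb E\widehat R(f)\le384\,\Gamma_{\rm thr}R(f).$$

The objective (3) always lies in $[0,24]$, so it needs no correction. The square in Lemma 1 makes the contributions of different scales summable. This is why the number of scales does not enter the bound.

### D. Generalization Bound

**Theorem 2.** *Any minimizer $\hat f$ of (3) over a finite class $\mathcal F$ satisfies*

$$\mathbb ER(\hat f)\le608\,\Gamma_{\rm thr}R^*+38\,\frac{\ln|\mathcal F|}{n}.$$

The mechanism depends only on $(\mathcal Y,d)$ and $r$. Responses can therefore be collected before the class is chosen. We have not optimized numerical constants.

## IV. Adaptive Queries and Matching Lower Bounds

### A. An Adaptive Learner

An adaptive learner only needs to separate the predictions it currently considers plausible. Let $\nu$ be a distribution over these predictions. Let $\rho(\nu)$ be the least radius of a closed ball of $\nu$-mass at least $1/4$, and let $o(\nu)$ be the center of such a ball.

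**Lemma 2.** *If $\rho(\nu)>0$, there is an admissible $\psi$ such that, for every $y\in\mathcal Y$,*

$$\nu\Big\{a:\Delta_\psi(a,y)\ge\frac{\rho(\nu)}{128\,\Gamma_{\rm avg}}\Big\}\ge\frac1{16}.$$

**Lemma 3.** *For every $\nu$ and $r$, there is a flagged query such that, for all $a,y$,*

$$\bar\phi(a,y)\le257\,\Gamma_{\rm avg}\,\ell(a,y),\qquad \mathbb E_{A\sim\nu}\bar\phi(A,y)\ge\frac{\ell(o(\nu),y)}{768}.$$

The learner starts with weight 1 on each $f\in\mathcal F$. In round $t$, let $\nu_{t,x}$ be the law of $f(x)$ when $f$ is drawn in proportion to the current weights. The learner draws a query from Lemma 3 for $\nu_{t,x_t}$ and divides the weight of each penalized hypothesis by $e$. At the end, it outputs $x\mapsto o(\nu_{t,x})$ for a uniformly random $t\le n$.

**Theorem 3.** *For every radius, finite class, and data distribution, this learner satisfies*

$$\mathbb ER(\hat f)\le1215\Big(257\,\Gamma_{\rm avg}R^*+\frac{\ln|\mathcal F|}{n}\Big).$$

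### B. Lower Bounds for All Learners

For the lower bounds we allow $b$ questions per example. A query is then any map $q:\mathcal Y\to\{0,1\}^b$, and the response is $q(y)$. This includes follow-up questions about the same example. A non-adaptive learner chooses $q$ without using responses about other examples.

For a joint law $P$ of a prediction $A$ and a label $Y$, define

$$\varepsilon(P)=\mathbb E\,\ell(A,Y),\qquad\beta(P)=\min_{c\in\mathcal Y}\mathbb E\,\ell(c,Y),\qquad I_q(P)=I(A;q(Y)).$$

Thus $\varepsilon$ is the risk of predicting $A$, and $\beta$ is the best risk without knowing $A$. Mutual information is measured in nats.

**Lemma 4.** *Let $\lambda$ be a distribution over joint laws $P$. For adaptive learners, non-adaptive learners, and a random mechanism $q\sim\mu$, respectively, put*

$$J=\mathbb E_\lambda\max_qI_q,\qquad J=\max_q\mathbb E_\lambda I_q,\qquad J=\mathbb E_\mu\mathbb E_\lambda I_q.$$

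*Suppose $K>0$ and $J\le1/(40K)$. For all sufficiently large $n$, there is a finite class with $n\ge K\ln|\mathcal F|$ on which every learner of the corresponding kind has a distribution with*

$$R^*\le\mathbb E_\lambda\varepsilon,\qquad\mathbb ER(\hat f)\ge\mathbb E_\lambda\beta-\tfrac1{10}.$$

We therefore need label noise that moves labels a short distance while making all questions uninformative. Duality produces such noise whenever an embedding fails to exist.

**Lemma 5.** *Let $\kappa$ be a distribution on pairs of labels, and let $\sigma$ be the maximum of $\mathbb E_\kappa\Delta_\psi$ over admissible $\psi$. For every fully supported $\nu$, there is a stationary, reversible, continuous-time Markov chain $(Y_t)$ with marginal $\nu$ and Dirichlet form $\mathcal E$ such that*

$$\mathbb E\,d(Y_0,Y_t)\le\sigma t,\qquad\mathbb E_{(a,a')\sim\kappa}(u(a)-u(a'))^2\le2\mathcal E(u,u)$$

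*for all $t\ge0$ and $u:\mathcal Y\to\mathbb R$.*

**Theorem 4 (Lower bounds).** *Fix $(\mathcal Y,d)$, $b\ge1$, and $K\ge1$. In each case below there is a radius $r$ such that, for all sufficiently large $n$, some finite class with $n\ge K\ln|\mathcal F|$ has the stated property.*

*(a) For every adaptive learner, some distribution has*

$$R^*\le\frac{8\ln(40\cdot2^bK)}{\Gamma_{\rm avg}},\qquad\mathbb ER(\hat f)\ge\frac25.$$

*(b) For every non-adaptive learner, some distribution has*

$$R^*\le\frac{14bK}{\Gamma_{\rm thr}},\qquad\mathbb ER(\hat f)\ge\frac25-\frac{14bK}{\Gamma_{\rm thr}}.$$

Take $K$ large, and suppose the relevant distortion is large enough to make $R^*$ small. Then $n$ exact labels give nearly zero risk, while $n$ queried examples leave constant risk.

### C. The Characterization

**Theorem 5 (Main theorem).** *For every finite metric space with at least two points and every $B\ge1215$, learning with one noiseless question per example satisfies*

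$$\frac{\Gamma_{\rm thr}}{700B}\le C_{\rm na}(B)\le608\,\Gamma_{\rm thr},$$

$$\frac{\Gamma_{\rm avg}}{40\ln(400B)}\le C_{\rm ad}(B)\le3.2\cdot10^5\,\Gamma_{\rm avg}.$$

*The lower bounds hold for every $B\ge1$. With $b$ questions per example, they become $\Gamma_{\rm thr}/(700bB)$ and $\Gamma_{\rm avg}/(40\ln(200\cdot2^bB))$.*

Thus a family of label spaces admits (1) with common constants $C,B$ if and only if $\Gamma_{\rm avg}$ is bounded on the family. It admits them non-adaptively if and only if $\Gamma_{\rm thr}$ is bounded. In both cases, one question suffices whenever a bounded number does.

**Corollary 1 (Non-negative risk rewriting suffices).** *If $(C,B)$ is achievable by non-adaptive learners of any form, then the objective (3) satisfies $R(f)\le\mathbb E\widehat R(f)\le O(BC)R(f)$, and its minimizer achieves $(O(BC),38)$.*

For this benchmark, negative risk estimates are never needed for non-adaptive learning.

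## V. Consequences for Concrete Label Spaces

### A. The Cost of Uniform Queries

**Proposition 1.** *Fix $r$ and $C\ge1$. Suppose two labels have loss 1 between them, and each has at least $v\ge1$ labels within loss $1/(10C)$ of it. If uniform $m$-subset queries attain (1) at this radius for all finite classes, sample sizes, and distributions, then $B\ge v/200$. This holds for every $m$.*

For ordinal labels $\{1,\dots,k\}$ with normalized absolute loss, this gives $B=\Omega(k/C)$. For $\{0,1\}^D$ with normalized Hamming loss and fixed $C$, it gives $B=2^{\Omega(D)}$. No choice of estimator or correction avoids these costs. In both examples $\Gamma_{\rm thr}=1$, so Theorem 2 gives absolute constants.

### B. When Adaptivity Is Needed

**Proposition 2.** *Let $D\ge2$. The largest values of the distortions over each family are as follows.*

| Finite label spaces | $\Gamma_{\rm thr}$ | $\Gamma_{\rm avg}$ |
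|---|---|---|
| Subsets of $\ell_p$, $1\le p\le2$ | $1$ | $1$ |
| Subsets of $\ell_p^D$, $2<p<\infty$ | $\asymp D^{1/2-1/p}$ | $\le2p+1$ |
| Subsets of $D$-dimensional normed spaces | $\asymp\sqrt D$ | $\asymp\log D$ |
| All $k$-point metrics | $\asymp\log k$ | $\asymp\log k$ |

*For edit distance on $\{0,1\}^D$, $\Gamma_{\rm thr}=\Omega(\log D/\log\log D)$ as $D\to\infty$.*

The first row includes the zero-one, ordinal, tree, Hamming, and Kendall tau losses. The second row separates the two kinds of learner. For labels in $\ell_4^D$, one adaptive question gives absolute constants. For some such label sets, a non-adaptive learner with constant $C$ needs $bB=\Omega(D^{1/4})$.

### C. The Worst Label Spaces

**Proposition 3.** *For every $k$-point metric and every $C\ge32$, a random mechanism achieves $(C,\,4k^{64/C})$. Conversely, there is an absolute $c>0$ such that, for every $k$, some $k$-point metric forces $B\ge k^{c/C}/400$ even for adaptive learners.*

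In the worst case, a fixed approximation factor therefore costs a power of $k$ in sample size. The logarithmic dependence on $B$ in the adaptive lower bound cannot be removed.

## VI. Conclusion

For truncated metric losses, the value of one membership response is determined by Hilbert embeddings of the square root of the metric. Threshold embeddings govern non-adaptive queries, and average embeddings govern adaptive queries. Bounded, non-negative penalties attain both limits up to constants.

The characterization is worst-case over finite classes and radii. It concerns approximation factors at a fixed sample overhead, and does not give the rate at which excess risk tends to zero. Noisy responses, bounds for individual classes, and efficient algorithms for exponentially large label spaces remain to be studied.

## Appendix A: Proofs for Section III

Throughout Appendices A and B, rescale $d$ so that $r=1$. Neither distortion changes. Put $c_0=1-1/e$.

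**Proof of Lemma 1.** A penalty implies $|g_a-g_y|\ge1$. This difference is Gaussian with variance $2(1-e^{-\Delta_\psi(a,y)/\tau})\le2d(a,y)/\tau$. Markov's inequality for its fourth moment gives $\bar\phi(a,y)\le12d(a,y)^2/\tau^2$, which proves the upper bound.

Suppose $\Delta_\psi(a,y)\ge\tau$. Write $g_y=\gamma g_a+\sqrt{1-\gamma^2}Z$, where $0\le\gamma\le1/e$ and $Z$ is a standard normal independent of $g_a$. If $1\le g_a\le2$ and $Z\le-1$, then $g_y\le2/e-\sqrt{1-e^{-2}}<0$, so $a$ is penalized. The mirror event also gives a penalty. Together they have probability at least $2(0.135)(0.158)>1/24$. ∎

**Proof of Theorem 1.** Fix $a\ne y$ and write $d=d(a,y)$. By Lemma 1,

$$\bar\phi(a,y)\ge\frac1{24}\sum_{j\ge1:\,2^{-j}\le d}2^{-j}\ge\frac{\min\{d,1\}}{24}.$$

For the upper bound, put $z=4\Gamma_{\rm thr}d$. Splitting the sum at $2^{-j}=z$ gives

$$\bar\phi(a,y)\le\sum_{j\ge1}2^{-j}\min\{1,z^24^j\}\le2z+2z.$$

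Since also $\bar\phi\le1$, we obtain $\ell/24\le\bar\phi\le16\Gamma_{\rm thr}\ell$. All three terms vanish when $a=y$. Take expectations over $(x,y)$ with $a=f(x)$. ∎

**Proof of Theorem 2.** Consider any per-example loss in $[0,1]$, with population mean $\Phi(f)$ and empirical mean $\widehat\Phi(f)$. Since $e^{-z}\le1-c_0z$ on $[0,1]$,

$$\mathbb E\exp\big(n[c_0\Phi(f)-\widehat\Phi(f)]\big)\le1.$$

Summing over $f$ and applying Jensen's inequality gives $\mathbb E\max_f[c_0\Phi(f)-\widehat\Phi(f)]\le\ln|\mathcal F|/n$. An empirical minimizer has $\mathbb E\widehat\Phi(\hat f)\le\min_f\Phi(f)$, so

$$c_0\,\mathbb E\Phi(\hat f)\le\min_f\Phi(f)+\frac{\ln|\mathcal F|}{n}.\tag{4}$$

Apply (4) to the penalty $\phi$, and use Theorem 1 and $24/c_0<38$. Applying (4) to $\ell$ also proves the claim about exact labels in the introduction. ∎

## Appendix B: The Adaptive Upper Bound

Write $\Gamma=\Gamma_{\rm avg}$, $\rho=\rho(\nu)$, and $o=o(\nu)$.

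**Proof of Lemma 2.** Let $A,Z$ be independent with law $\nu$. Let $\mathcal H$ be the compact convex set of functions $h:\mathcal Y^2\to[0,1]$ with $\mathbb Eh(A,Z)\ge7/8$.

Fix $h\in\mathcal H$ and set $U=\{a:\mathbb Eh(a,Z)\ge3/4\}$. Markov's inequality gives $\nu(U)\ge1/2$. Let $\nu_U$ be $\nu$ conditioned on $U$. Every open ball of radius $\rho$ has $\nu$-mass less than $1/4$, and hence $\nu_U$-mass less than $1/2$. Therefore $\mathbb E_{\nu_U\otimes\nu_U}d\ge\rho/2$. Choose an admissible $\psi$ with

$$\mathbb E_{\nu_U\otimes\nu_U}\Delta_\psi\ge\rho/(2\Gamma).$$

For $a,a'\in U$, we have $\mathbb E\min\{h(a,Z),h(a',Z)\}\ge1/2$. Multiply the inequality

$$\Delta_\psi(a,a')\le2\Delta_\psi(a,Z)+2\Delta_\psi(a',Z)$$

by this minimum. Average over $Z$, and then over $a,a'\sim\nu_U$. Since $\nu_U\le2\nu$, this yields

$$\mathbb E_{\nu_U\otimes\nu_U}\Delta_\psi\le16\,\mathbb E[h(A,Z)\Delta_\psi(A,Z)].$$

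So for each $h\in\mathcal H$, some admissible $\psi$ has $\mathbb E[h\Delta_\psi]\ge\rho/(32\Gamma)$. The expression is bilinear in $(h,\Delta_\psi)$. By the minimax theorem, one admissible $\psi$ works for all $h\in\mathcal H$.

For this $\psi$, the function $h=\mathbf 1\{\Delta_\psi<\rho/(32\Gamma)\}$ cannot belong to $\mathcal H$. Thus $\Delta_\psi(A,Z)\ge\rho/(32\Gamma)$ with probability greater than $1/8$. On this event, for any fixed $y$, at least one of $\Delta_\psi(A,y)$ and $\Delta_\psi(Z,y)$ is at least $\rho/(128\Gamma)$. A union bound finishes the proof. ∎

**Proof of Lemma 3.** Put $\bar\rho=\min\{\rho,1\}$. We mix two flagged queries with equal probabilities.

The first has $V=\mathcal Y$ and $L=\{y:\ell(o,y)>\xi\}$, where $\xi$ is uniform on $[0,1]$. Its mean penalty is

$$\bar\phi_1(a,y)=|\ell(o,a)-\ell(o,y)|\le\ell(a,y).$$

With $\nu$-probability at least $1/4$ we have $\ell(o,A)\le\bar\rho$. Hence $\mathbb E\bar\phi_1(A,y)\ge\frac14(\ell(o,y)-\bar\rho)_+$.

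The second has $L=V=\emptyset$ with probability $1-\bar\rho$. Otherwise it uses (2), with the map of Lemma 2 and $\tau=\rho/(128\Gamma)$. If $\rho>0$, Lemmas 1 and 2 give

$$\bar\phi_2(a,y)\le\bar\rho\min\{1,512\Gamma d(a,y)/\rho\}\le512\Gamma\ell(a,y),\qquad\mathbb E\bar\phi_2(A,y)\ge\bar\rho/384.$$

If $\rho=0$, then $\bar\phi_2=0$ and the resulting bounds are immediate. Average the two queries and use $(\ell(o,y)-\bar\rho)_++\bar\rho\ge\ell(o,y)$. ∎

**Proof of Theorem 3.** Let $\phi_t(f)$ be the penalty in round $t$, and let $z_t$ be its average under the current normalized weights. The total weight is multiplied by $1-c_0z_t\le e^{-c_0z_t}$. Comparing the final total with the weight of a risk minimizer $f^*$ gives

$$c_0\sum_tz_t\le\sum_t\phi_t(f^*)+\ln|\mathcal F|.$$

Let $\hat f_t(x)=o(\nu_{t,x})$. This predictor is independent of $(x_t,y_t)$. Applying Lemma 3 conditionally on the past and on $(x_t,y_t)$ gives

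$$\mathbb Ez_t\ge\mathbb ER(\hat f_t)/768,\qquad\mathbb E\phi_t(f^*)\le257\Gamma R^*.$$

Average over $t$ and use $768/c_0<1215$. ∎

## Appendix C: The Lower Bounds

**Proof of Lemma 4.** Only finitely many averages over $\lambda$ are involved. By Carathéodory's theorem, we may assume that $\lambda$ has finite support.

Let $N=\lceil e^{n/(2K)}\rceil$. An instance is $x=(P,a_1,\dots,a_N)$, where $P\sim\lambda$ and the $a_j$ are i.i.d. from the first marginal of $P$. The hypotheses are $f_j(x)=a_j$.

Draw a hidden index $i$ uniformly, once for all rounds, and generate each label from $P(\cdot\mid A=a_i)$. For every value of $i$, we have $R(f_i)=\mathbb E_\lambda\varepsilon$. It suffices to bound the learner's risk from below on average over $i$.

*Step 1: a diffuse posterior.* Suppose that, given the history, $i$ has law $w$ with $\max_jw_j\le\eta$. Given also a fresh instance $x$, let $\widehat P$ be the conditional law of $(a_i,y)$. It has the same conditional kernel as $P$, and its first marginal is $\sum_jw_j\delta_{a_j}$.

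Given $P$, the mass $\widehat P(A=a)$ has mean $P(A=a)$ and variance at most $\eta P(A=a)$. Thus $\mathbb E_x\|\widehat P-P\|_1\le\sqrt{k\eta}$. The function $\beta$ and the finitely many functions $I_q$ are continuous on a compact simplex. We can therefore fix $\eta>0$, independently of $n$ and $w$, so that

$$\mathbb E_x|\beta(\widehat P)-\beta(P)|\le0.01,\qquad\mathbb E_x\max_q|I_q(\widehat P)-I_q(P)|\le0.01/K.\tag{5}$$

*Step 2: keeping the posterior diffuse.* For the analysis, enlarge the history as follows. Before each round, and after the last one, as long as some index $j$ has posterior probability above $\eta$, reveal whether $i=j$ for the least such $j$. Stop the process at the first positive answer. Let $\theta$ be the probability that it stops in this way.

Each disclosure is positive with conditional probability above $\eta$, so their expected number is at most $1/\eta$. Each reduces the expected posterior entropy by at most $\ln2$. Instances and the learner's random choices leave the posterior unchanged. A response reduces its entropy by $I_q(\widehat P)$ in conditional expectation, because the response depends on $i$ only through $a_i$.

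For an adaptive learner or a random mechanism, the conditional mean of $I_q(P)$ in each round is at most the corresponding $J$. The same holds with $J=\max_q\mathbb E_\lambda I_q$ for a *blind* learner, meaning one that draws all queries before seeing any data.

The entropy starts at $\ln N$, never exceeds $\ln N$, and is zero after a positive disclosure. By (5),

$$\theta\ln N\le n(J+0.01/K)+(\ln2)/\eta.$$

Hence $\theta\le0.07+o(1)$. If there is no positive disclosure, the final posterior is diffuse. The conditional risk of any output is then at least $\mathbb E_x\beta(\widehat P)\ge\mathbb E_\lambda\beta-0.01$. Since $\beta\le1$, the average risk is at least

$$\mathbb E_\lambda\beta-0.08-o(1),\tag{6}$$

uniformly over these learners.

*Step 3: non-adaptive learners that inspect instances.* Let each instance consist of $n^2$ independent blocks of the above form, and include all $n^2N$ coordinate hypotheses. Fix a non-adaptive learner, with query sequence $\mathbf q$. Let $Z_h$ collect the $h$th blocks of the training instances. The joint law of $\mathbf q$ and the blocks does not depend on the target.

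The $Z_h$ are independent, and there are $2^{bk}$ possible queries. Hence

$$\sum_hI(\mathbf q;Z_h)\le H(\mathbf q)\le nbk\ln2.$$

By Pinsker's inequality, for some $h$ the law of $(\mathbf q,Z_h)$ is within total variation $\sqrt{bk/n}$ of the product of its marginals. Place the hidden index in this block.

Define a blind learner for the one-block problem as follows. It draws $\mathbf q$ from its marginal and asks these queries. It then samples the other blocks and the original learner's random choices from their conditional law given $(\mathbf q,Z_h)$, arbitrarily if that pair is impossible. Finally it runs the original learner, filling the other blocks of the test instance at random.

Given $(\mathbf q,Z_h)$, the simulated variables are independent of the hidden index and the responses in both experiments. Here we use non-adaptivity. The two experiments therefore differ only in the law of $(\mathbf q,Z_h)$, so their average risks differ by at most $\sqrt{bk/n}$. Thus (6) also holds for the original learner.

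For large $n$, we have $n^2N\le e^{n/K}$, and (6) is at least $\mathbb E_\lambda\beta-1/10$. ∎

**Proof of Lemma 5.** Maximize $\mathbb E_\kappa\Delta$ over the cone of squared Hilbert distance matrices, subject to $\Delta(a,a')\le d(a,a')$ for $a\ne a'$. The zero matrix satisfies these constraints strictly. Lagrange duality gives symmetric multipliers $\omega_{aa'}\ge0$ such that, on the whole cone,

$$\mathbb E_\kappa\Delta-\sum_{a\ne a'}\omega_{aa'}\big(\Delta(a,a')-d(a,a')\big)\le\sigma.$$

Taking $\Delta=0$ gives $\sum\omega d\le\sigma$. Scaling $\Delta$ to infinity gives $\mathbb E_\kappa\Delta\le\sum\omega\Delta$.

Let the chain jump from $a$ to $a'$ at rate $\omega_{aa'}/\nu(a)$. It is reversible for $\nu$, with Dirichlet form

$$\mathcal E(u,v)=\tfrac12\sum_{a\ne a'}\omega_{aa'}(u(a)-u(a'))(v(a)-v(a')).$$

In stationarity, the expected total length of its jumps up to time $t$ is $t\sum\omega d$. The triangle inequality gives the first claim. Taking $\Delta(a,a')=(u(a)-u(a'))^2$ gives the second. ∎

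**Proof of Theorem 4.** For a chain from Lemma 5 and a query $q$, put $u_{s,t}(a)=\Pr(q(Y_t)=s\mid Y_0=a)$. We use the bound of relative entropy by chi-square divergence:

$$I_q(P)\le\sum_s\frac{\operatorname{Var}\big(P(q(Y)=s\mid A)\big)}{P(q(Y)=s)}.\tag{7}$$

Terms with zero denominator are omitted.

*(a)* Write $\Gamma=\Gamma_{\rm avg}$. If $\Gamma<32$, the asserted bound on $R^*$ exceeds 1. In that case apply Lemma 4 with $A,Y$ independent and uniform on two labels, and with $r$ equal to their distance.

Suppose $\Gamma\ge32$. By the minimality of $\Gamma$ and continuity, there is a fully supported $\nu$ for which $\kappa=\nu\otimes\nu$ has $\sigma<2\mathbb E_\kappa d/\Gamma$. Rescale so that $\mathbb E_\kappa d=2$. Then $\sigma\le4/\Gamma\le1/8$. Set $r=1/4$, and let $P$ be the law of $(Y_0,Y_t)$ from Lemma 5. We have $\varepsilon(P)\le16t/\Gamma$.

For any label $c$, the real-valued map $u=\sqrt{d(c,\cdot)}$ is admissible. Thus $\operatorname{Var}_\nu u\le\sigma/2\le1/16$. The triangle inequality gives $\mathbb E_\nu u^2\ge1$, so $\mathbb E_\nu u>0.96$. By Chebyshev's inequality, $\nu(u<1/2)<1/2$. Therefore $\beta(P)\ge1/2$.

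Lemma 5 also gives $\operatorname{Var}_\nu v\le\mathcal E(v,v)$ for every $v$. Since

$$\frac{d}{dt}\operatorname{Var}_\nu u_{s,t}=-2\mathcal E(u_{s,t},u_{s,t}),$$

we get $\operatorname{Var}_\nu u_{s,t}\le e^{-2t}\nu(q=s)$. By (7), $I_q(P)\le2^be^{-2t}$ for every $q$. Take $t=\frac12\ln(40\cdot2^bK)$ and apply Lemma 4 with $\lambda$ concentrated at $P$.

*(b)* Write $\Gamma=\Gamma_{\rm thr}$. In its definition, it suffices to consider the finitely many positive distances as scales. Hence for some $r$,

$$\max_{\psi\text{ admissible}}\ \min_{d(a,a')\ge r}\Delta_\psi(a,a')=r/\Gamma.$$

Rescale so that $r=1$. The minimax theorem gives a distribution $\kappa$ on pairs at distance at least 1 with $\sigma=1/\Gamma$. We may take $\kappa$ symmetric. Let $\nu$ be the equal mixture of its marginal and the uniform distribution, and apply Lemma 5.

Put $T=14bK$. To define $\lambda$, draw $(a,a')\sim\kappa$ and, independently, $t$ uniformly from $[0,T]$. Under the resulting law $P$, the prediction $A$ is uniform on $\{a,a'\}$, and $Y$ is obtained by running the chain from $A$ for time $t$.

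The marginal of $\kappa$ is at most $2\nu$, so

$$\mathbb E_\lambda\varepsilon\le2\sigma\,\mathbb Et=T/\Gamma.$$

Since $\ell(a,a')=1$, the triangle inequality gives $\beta(P)\ge1/2-\varepsilon(P)$.

It remains to bound the information. Inequality (7) gives

$$I_q(P)\le\sum_s\frac{(u_{s,t}(a)-u_{s,t}(a'))^2}{2(u_{s,t}(a)+u_{s,t}(a'))}\le\sum_s\Big(\sqrt{u_{s,t}(a)}-\sqrt{u_{s,t}(a')}\Big)^2.$$

By Lemma 5, $\mathbb E_\kappa I_q(P)\le2\sum_s\mathcal E(\sqrt{u_{s,t}},\sqrt{u_{s,t}})$.

Consider the conditional entropy $S(t)=-\mathbb E_\nu\sum_su_{s,t}\ln u_{s,t}$, which lies in $[0,b\ln2]$. On each communicating class, $u_{s,t}$ is either positive for all $t>0$ or identically zero. Omit the classes where it is zero. Using $(v-w)(\ln v-\ln w)\ge4(\sqrt v-\sqrt w)^2$, we obtain

$$S'(t)=\sum_s\mathcal E(u_{s,t},\ln u_{s,t})\ge4\sum_s\mathcal E(\sqrt{u_{s,t}},\sqrt{u_{s,t}}).$$

Integrating over $t$ shows that, for every $q$,

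$$\mathbb E_\lambda I_q\le\frac{b\ln2}{2T}\le\frac1{40K}.$$

Lemma 4 completes the proof. ∎

**Proof of Theorem 5 and Corollary 1.** The upper bounds are Theorems 2 and 3. Suppose $(C,B)$ is achievable, and apply Theorem 4 with $K=5B$. The last term of (1) is then at most $1/5$. Parts (a) and (b) give, respectively,

$$\frac15\le\frac{8C\ln(200\cdot2^bB)}{\Gamma_{\rm avg}},\qquad\frac15\le\frac{70(C+1)bB}{\Gamma_{\rm thr}}.$$

Since $C+1\le2C$, these are the stated lower bounds. For the corollary, substitute $\Gamma_{\rm thr}\le700BC$ into Theorems 1 and 2. ∎

## Appendix D: Proofs for Section V

**Proof of Proposition 1.** Rounding up, assume $v$ is an integer. Choose sets $S,S'$ of $v$ labels within loss $1/(10C)$ of the two given labels. They are disjoint. Let $A$ be uniform on the two labels, and let $Y$ be uniform on the corresponding set. Then $\varepsilon\le1/(10C)$ and $\beta\ge2/5$.

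Put $X=|L\cap S|$ and $X'=|L\cap S'|$. Given $X+X'=j$, the hypergeometric variance formula gives $\mathbb E(X-X')^2=j(2v-j)/(2v-1)$. For $0<j<2v$, inequality (7) bounds the information by

$$\frac{(X-X')^2}{2v}\Big(\frac1j+\frac1{2v-j}\Big).$$

For $j\in\{0,2v\}$ the information is zero. Thus $J\le1/(2v-1)$. Lemma 4 with $K=(2v-1)/40$, together with (1), gives $3/10\le1/10+B/K$. Hence $B\ge v/200$. ∎

**Proof of Proposition 3.** We use this consequence of [22, Lemma 3.1]. For $\rho>0$ and $\alpha\ge8$, every $k$-point metric has a random partition into cells of diameter at most $\rho$ with the following property. For each $a$, the ball of radius $\rho/\alpha$ about $a$ lies in one cell with probability at least $p_0=k^{-16/\alpha}$.

Let $V$ consist of the labels whose balls lie in one cell, thinned at random so that $\Pr(a\in V)=p_0$ for each $a$. Form $L$ by including each cell independently with probability $1/2$. The mean penalty is at most $p_0/2$. It equals $p_0/2$ when $d(a,y)>\rho$, and it vanishes when $d(a,y)<\rho/\alpha$.

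Choose $\rho=2^{-j}r$ with probability $2^{-j}$, for $j\ge1$. Summing geometric series gives $p_0\ell/2\le\bar\phi\le p_0\alpha\ell$. By (4), ERM achieves $(4\alpha,4/p_0)$. Take $\alpha=C/4$.

For the converse, use the path metric of a bounded-degree regular expander on $k$ vertices. Two uniform vertices have expected distance $\Omega(\log k)$. An admissible map has $\Delta_\psi\le1$ on edges, so the spectral gap gives $\mathbb E\Delta_\psi=O(1)$ on uniform pairs [18]. Hence $\Gamma_{\rm avg}=\Omega(\log k)$. Apply Theorem 5. ∎

**Proof of Proposition 2.**

*The first row and the upper bounds on $\Gamma_{\rm thr}$.* For $1\le p\le2$, the metric $\sqrt{\|a-y\|_p}$ embeds isometrically in Hilbert space [23]. This proves the first row. It also shows that a norm within distortion $\gamma$ of a Euclidean norm has $\Gamma_{\rm thr}\le\gamma$. We may take $\gamma=D^{1/2-1/p}$ for $\ell_p^D$ with $p>2$, and $\gamma=\sqrt D$ for any $D$-dimensional norm by John's theorem.

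*The lower bound on $\Gamma_{\rm thr}$ for $2<p\le\infty$.* We use the torus argument from metric cotype [24]. Put $h=\lfloor D/2\rfloor$, and choose an even $M\in[\sqrt h,2\sqrt h]$. Identify $z\in\mathbb Z_M^h$ with

$$\big(\cos(2\pi z_j/M),\ \sin(2\pi z_j/M)\big)_{j\le h}\in\ell_p^D.$$

Let $z$, $j\le h$, and $\epsilon\in\{0,1\}^h$ be independent and uniform. Then $d(z,z+\frac M2e_j)\ge1$, while $d(z,z+\epsilon)\le2\pi h^{1/p-1/2}$.

Consider a character whose frequency has $s$ nonzero coordinates. Its mean squared increment on the first kind of pair is at most $4s/h$. On the second kind, it is at least

$$2-2\cos^s(\pi/M)\ge2(1-e^{-s/h})\ge s/h.$$

By Parseval's identity, every admissible $\psi$ therefore satisfies

$$\mathbb E\Delta_\psi(z,z+\tfrac M2e_j)\le4\,\mathbb E\Delta_\psi(z,z+\epsilon)\le8\pi h^{1/p-1/2}.$$

Taking $\rho=1$ in Definition 2 gives $\Gamma_{\rm thr}\ge h^{1/2-1/p}/(8\pi)$.

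*The bound $\Gamma_{\rm avg}\le2p+1$.* We use the Mazur map method [13], [25]. Let $\Lambda(x)_i=\operatorname{sign}(x_i)|x_i|^{p/2}$. This maps the unit sphere of $\ell_p^D$ to that of $\ell_2^D$. By differentiation and Hölder's inequality, it is $(p/2)$-Lipschitz on the unit ball.

Put $\hat x=x/\|x\|_p$, $F(x)=\|x\|_p^{1/2}\Lambda(\hat x)$, and $F(0)=0$. If $\|x\|_p\ge\|y\|_p>0$, then $\|\hat x-\hat y\|_p\le2\|x-y\|_p/\|x\|_p$. Since also $\|\Lambda(\hat x)-\Lambda(\hat y)\|_2\le2$,

$$\begin{aligned}\|F(x)-F(y)\|_2^2&=\big(\|x\|_p^{1/2}-\|y\|_p^{1/2}\big)^2+(\|x\|_p\|y\|_p)^{1/2}\|\Lambda(\hat x)-\Lambda(\hat y)\|_2^2\\&\le(2p+1)\|x-y\|_p.\end{aligned}$$

The bound extends to $y=0$ by continuity.

Given $\nu$, consider $z\mapsto\mathbb EF(A-z)$ on a cube containing $\mathcal Y$. Its $i$th coordinate is non-negative on the lower $i$th face and non-positive on the upper one. By the Poincaré–Miranda theorem, it vanishes at some $z$. The map $\psi=F(\cdot-z)/\sqrt{2p+1}$ is admissible and has mean zero. Hence

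$$\mathbb E\Delta_\psi(A,A')=\frac{2\,\mathbb E\|A-z\|_p}{2p+1}\ge\frac{\mathbb E\|A-A'\|_p}{2p+1}.$$

*General norms.* Naor's theorem [13, Theorem 1] states that the square root of the metric of any $D$-dimensional normed space embeds in Hilbert space with quadratic average distortion $O(\sqrt{\log D})$. Thus $\Gamma_{\rm avg}=O(\log D)$. For the matching lower bound, embed a $D$-vertex expander isometrically in $\ell_\infty^D$ by $a\mapsto(d(a,y))_y$.

*General metrics.* Proposition 3 with $C=64\ln k$, followed by Theorem 5, bounds both distortions by $O(\log k)$. Expanders have $\Gamma_{\rm avg}=\Omega(\log k)$. Since $C_{\rm ad}\le C_{\rm na}$, Theorem 5 also gives $\Gamma_{\rm thr}=\Omega(\Gamma_{\rm avg})$.

*Edit distance.* For each $\rho$, Lemma 1 gives a flagged query with $\bar\phi\ge1/24$ when $d\ge\rho$, and $\bar\phi\le1/100$ when $d\le\rho/(40\Gamma_{\rm thr})$. Two parties who hold one label each and share randomness can distinguish these cases, with error at most $1/3$, by exchanging $O(1)$ bits. Andoni and Krauthgamer [26] proved that such constant-communication protocols for edit distance on $\{0,1\}^D$ require an approximation factor $\Omega(\log D/\log\log D)$. ∎

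## References

[1] J. Su, J. Li, C. Hua, and Y. Yang, "Risk-consistent multiclass learning from random label-subset membership queries," arXiv:2605.07413, 2026.

[2] T. Cour, B. Sapp, and B. Taskar, "Learning from partial labels," *JMLR*, 2011.

[3] T. Ishida, G. Niu, A. K. Menon, and M. Sugiyama, "Complementary-label learning for arbitrary losses and models," *ICML*, 2019.

[4] R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama, "Positive-unlabeled learning with non-negative risk estimator," *NeurIPS*, 2017.

[5] V. Cabannes, F. Bach, V. Perchet, and A. Rudi, "Active labeling: Streaming stochastic gradients," *NeurIPS*, 2022.

[6] C. Hutton, A. Melrod, and H. Shao, "PAC learning with query feedback," arXiv:2610.24332, 2026.

[7] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri, "PAC learning with bandit feedback: Sharp sample complexity in the realizable setting," arXiv:2605.25678, 2026.

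[8] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," *STOC*, 2020.

[9] A. Daniely and V. Feldman, "Locally private learning without interaction requires separation," *NeurIPS*, 2019.

[10] F. Chen and A. Rakhlin, "Decision making in changing environments: Robustness, query-based learning, and differential privacy," arXiv:2501.14928, 2025.

[11] J. Ding, J. R. Lee, and Y. Peres, "Markov type and threshold embeddings," *Geom. Funct. Anal.*, 2013.

[12] Y. Rabinovich, "On average distortion of embedding metrics into the line," *Discrete Comput. Geom.*, 2008.

[13] A. Naor, "An average John theorem," *Geom. Topol.*, 2021; arXiv:1905.01280.

[14] A. Andoni, T. S. Jayram, and M. Pătraşcu, "Lower bounds for edit distance and product metrics via Poincaré-type inequalities," *SODA*, 2010.

[15] A. Andoni, R. Krauthgamer, and I. Razenshteyn, "Sketching and embedding are equivalent for norms," *SIAM J. Comput.*, 2018.

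[16] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten, "Data-dependent hashing via nonlinear spectral gaps," *STOC*, 2018.

[17] D. Kush, A. Nikolov, and H. Tang, "Near neighbor search via efficient average distortion embeddings," *SoCG*, 2021.

[18] N. Linial, E. London, and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, 1995.

[19] S. Arora, S. Rao, and U. Vazirani, "Expander flows, geometric embeddings and graph partitioning," *J. ACM*, 2009.

[20] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, 1997.

[21] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *JMLR*, 2016.

[22] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.*, 2007.

[23] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, 1938.

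[24] M. Mendel and A. Naor, "Metric cotype," *Ann. of Math.*, 2008.

[25] J. Matoušek, "On embedding expanders into $\ell_p$ spaces," *Israel J. Math.*, 1997.

[26] A. Andoni and R. Krauthgamer, "The computational hardness of estimating edit distance," *SIAM J. Comput.*, 2010.
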